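# The limit accuracy of noisy derivative-free optimization in terms of the Hessian spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a smooth function on $\mathbb R^n$ from values with errors of size at most $\omega$. Suppose that the ordered singular values of the Hessian are bounded by $\lambda_1\ge\dots\ge\lambda_n$, while its eigenvectors are unknown and may vary. A randomized comparison method then reaches gradient norm $\mathcal O(\sqrt{\omega\|\lambda\|_2})$, with a number of evaluations that has no explicit dependence on $n$. A variant needs only a Lipschitz gradient and a one-sided bound on the trace of the Hessian. For convex and strongly convex functions whose noisy values form a fixed function, a sampling method reaches, at polynomial cost, an accuracy governed by $\sum_i\ln(1+\lambda_i/\mu)$. These accuracies are optimal up to logarithmic factors for every $\lambda$, subject to a mild lower bound on $\lambda_1$ in the two convex cases.

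**Keywords** Noisy derivative-free optimization · limit accuracy · effective dimension · complexity bound · lower bound

## 1 Introduction

This paper concerns the derivative-free optimization (DFO) problem

$$\min_{x\in\mathbb R^n}f(x),$$

where the gradient $g$ of $f$ is $L$-Lipschitz and only an approximation $\tilde f$ with $|\tilde f-f|\le\omega$ can be evaluated. Write $\hat f$ for the minimal value.

Kimiaei [9, Theorem 4] proves that the solver `VRDFON` visits, with high probability, a point with $\|g\|=\mathcal O(\sqrt{nL\omega})$. He deduces $f-\hat f=\mathcal O(r_0\sqrt{nL\omega})$ for convex $f$ with level set radius $r_0$, and $f-\hat f=\mathcal O(nL\omega/\sigma)$ for $\sigma$-strongly convex $f$. Three lines of work bear on these bounds:

- **Smoothing methods** turn the noise into a gradient bias of order $\sqrt n\,\omega/h$ at sampling radius $h$; see [8, 10, 12]. Pasechnyuk-Vilensky et al. [12] show, following Risteski & Li [14], that the resulting accuracies for convex problems on a ball are nearly optimal in explicit ranges.
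- **Annealing methods** reach $f-\hat f=\mathcal O(n\omega)$ for convex $f$ at polynomial cost (Belloni et al. [2]).
- **Effective dimension analyses** replace $n$ in the *number of evaluations* by a spectral quantity such as the trace of the Hessian (Yue et al. [15]; see Peng et al. [13] for lower bounds).

We determine how the *attainable accuracy* depends on the spectrum. Given bounds $\lambda_1\ge\dots\ge\lambda_n\ge0$ on the Hessian, as specified in Section 2, and a bound $R$ on the initial distance to a minimizer, put

$$D(\mu):=\sum_{i=1}^n\ln\Big(1+\frac{\lambda_i}{\mu}\Big),$$

$$E_R:=\omega\min_{\tau\ge1}\big\{\tau+D(\omega\tau^2/R^2)\big\},\qquad E_\sigma:=\omega\min_{\tau\ge1}\big\{\tau+D(\sigma\tau)\big\}.$$

We replace the three accuracies of [9] by $\sqrt{\omega\|\lambda\|_2}$, $E_R$ and $E_\sigma$ (Theorems 1 and 2). The last two require $\tilde f$ to be a fixed function. Theorem 3 shows that no algorithm with a polynomial budget improves them by more than logarithmic factors. It assumes $E_R\le\lambda_1R^2$ in the convex case and $\lambda_1\ge8\sigma$ in the strongly convex case.

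The choice $\lambda_i=L$ is always admissible, so every objective treated in [9] is covered. That choice recovers known orders of accuracy. The contribution, which to our knowledge is new, is the sharp answer for general $\lambda$. For quickly decaying spectra it is independent of $n$.

Section 2 fixes the assumptions, Section 3 describes two algorithms, Section 4 analyzes them, and Section 5 proves the lower bounds.

## 2 Preliminaries

Norms of vectors are Euclidean, $x^0$ is the initial point, and $Z\sim\mathcal N(0,I_n)$. We assume:

**(A1)** $g$ is $L$-Lipschitz. Hence the Hessian $H(x)$ exists almost everywhere (a.e.).

**(A2)** $f$ has a minimizer $\hat x$, and $\Delta,R>0$ satisfy $f(x^0)-\hat f\le\Delta$ and $\|x^0-\hat x\|\le R$.

**(A3)** $\tilde f$ is a Borel function with $|\tilde f-f|\le\omega$, where $\omega>0$.

Assumption (A2) is weaker than the compact level set required in [9], and one may take $R\le r_0$. A **profile** is a vector $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$. We distinguish three cases.

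- **(N)** For a.e. $x$, the $i$th largest singular value of $H(x)$ is at most $\lambda_i$, for every $i$.
- **(C)** $f$ is convex and satisfies (N). Here we put $\sigma:=0$.
- **(S)** $\sigma>0$ and $f-\frac\sigma2\|\cdot\|^2$ satisfies (C).

We take $L=\lambda_1$ in cases (N) and (C), and $L=\lambda_1+\sigma$ in case (S). The algorithms use these constants, but no eigenvectors.

| quantity | [9] | flat profile $\lambda_i=L$ | this paper | example $\lambda_i=\lambda_1/i^2$ |
|---|---|---|---|---|
| gradient norm | $\sqrt{nL\omega}$ | $n^{1/4}\sqrt{L\omega}$ | $\sqrt{\omega\Vert\lambda\Vert_2}$ | $\sqrt{L\omega}$ |
| $f-\hat f$, (C) | $r_0\sqrt{nL\omega}$ | $\min\{n\omega,(nLR^2\omega^2)^{1/3}\}$ | $E_R$ | $\omega(LR^2/\omega)^{1/4}$ |
| $f-\hat f$, (S) | $nL\omega/\sigma$ | $\omega\min\{n,\sqrt{nL/\sigma}\}$ | $E_\sigma$ | $\omega(L/\sigma)^{1/3}$ |

*Table 1: Orders of accuracy for $\omega\le LR^2$. In the third column, which ignores logarithms, the first entry comes from balancing $\sqrt n\,\omega/h$ with $Lh$. The other two are from [2, 12], under the restrictions stated there. The last column uses $D(\mu)\le\pi\sqrt{\lambda_1/\mu}$.*

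For a function $F$ and $u>0$, define the random difference quotient

$$Q_uF(x):=\frac{F(x+uZ)-F(x-uZ)}{2u}.$$

The following facts are standard.

**Proposition 1** *Let $\nabla F$ be Lipschitz, and let $\operatorname{tr}\nabla^2F\le\Lambda$ a.e. Then, for all $x,a\in\mathbb R^n$,*

$$\mathbf EF(x+uZ)\le F(x)+\Lambda u^2/2,\tag{1}$$

$$\mathbf E|Q_uF(x)-a^TZ|^2\le\mathbf E\|\nabla F(x+uZ)-a\|^2,\tag{2}$$

$$\mathbf E\|\nabla F(x+uZ)-\mathbf E\nabla F(x+uZ)\|^2\le u^2\,\mathbf E\|\nabla^2F(x+uZ)\|_F^2.\tag{3}$$

*Proof* Integration by parts gives $\frac d{du}\mathbf EF(x+uZ)=u\,\mathbf E\operatorname{tr}\nabla^2F(x+uZ)$, which proves (1). The variable $Q_uF(x)-a^TZ$ is the odd part of $h(Z):=F(x+uZ)/u-a^TZ$, so its second moment is at most $\operatorname{Var}h$. The Gaussian Poincaré inequality $\operatorname{Var}h\le\mathbf E\|\nabla h\|^2$ gives (2). Applied to each component of $\nabla F$, it gives (3). □

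## 3 Proposed algorithms

### 3.1 `CWALK`, a random walk guided by comparisons

Like the methods in [3, 9], `CWALK` tests a random direction and its opposite. It probes at one length $s$ and moves by another length $\alpha$. It also makes some moves without looking at $\tilde f$.

> **Algorithm 1** `CWALK`, with parameters $s,\alpha>0$, $p\in[0,1]$, $K\in\mathbb N$
>
> 1. For $k=0,\dots,K-1$, draw a fresh $Z$ and, independently, one of these moves:
>    - **Guided step** (probability $1/3$): set $S:=1$ if $\tilde f(x^k+sZ)\ge\tilde f(x^k-sZ)$ and $S:=-1$ otherwise. Put $x^{k+1}:=x^k-\alpha SZ$.
>    - **Blind step** (probability $1/3$): put $x^{k+1}:=x^k+\alpha Z$.
>    - **Jump** (probability $p/3$): put $x^{k+1}:=x^k+sZ$.
>    - Otherwise put $x^{k+1}:=x^k$.
> 2. Draw $k$ uniformly from $\{0,\dots,K-1\}$ and a fresh $Z$. Return $x_{\rm out}:=x^k+sZ$ if $p=0$, and $x_{\rm out}:=x^k$ if $p>0$.

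### 3.2 `GPROX`, a proximal method with Gibbs means

In cases (C) and (S), fix $\mu>0$ with $\mu\ge\sigma$, and put $\kappa:=1+\lambda_1/\mu$. For a center $x$, define

$$P_x(y):=f(y)+\frac{\mu-\sigma}2\|y-x\|^2.$$

This function is $\mu$-strongly convex and has a $\mu\kappa$-Lipschitz gradient. Let $\pi_x$ be the probability density proportional to $e^{-P_x/\omega}$. Define $\tilde\pi_x$ in the same way, with $\tilde f$ in place of $f$.

> **Algorithm 2** `GPROX`, with parameters $\mu$ and $K,J\in\mathbb N$
>
> 1. For $k=1,\dots,K$, with $x:=x^{k-1}$:
>    - Run $\lceil9n\kappa\rceil$ independent Metropolis chains with target $\tilde\pi_x$ for $J$ steps. Each starts from $\mathcal N(x,\frac\omega{\mu\kappa}I)$. In each step it holds with probability $1/2$, and otherwise proposes an increment from $\mathcal N(0,\frac\omega{n\mu\kappa}I)$.
>    - Let $z^k$ be the average of the final states. Let $x^k$ be its projection onto the ball of radius $R$ around $x^0$.
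> 2. Return as $x_{\rm out}$ a point $z^k$ with the smallest value of $\tilde f$.

Gibbs means are known approximations of proximal points [4, 11], and sampling at a temperature of order $\omega$ is the idea of [2]. We add an error estimate in which $D(\mu)$ replaces $n$ (Proposition 3).

## 4 Accuracy and complexity analysis

Subsections 4.1 and 4.2 treat `CWALK`. Subsections 4.3–4.5 treat `GPROX`.

### 4.1 Bounds for one move of `CWALK`

As in Davis & Drusvyatskiy [5], we measure progress by a Moreau envelope. The useful observation here is that blind moves decrease the envelope wherever the gradient fluctuates strongly.

Let $F$ have an $L$-Lipschitz gradient and satisfy $\operatorname{tr}\nabla^2F\le\Lambda$ a.e., where $\Lambda\ge L$. Put

$$M(x):=\min_y\Big\{F(y)+\frac{9L}2\|y-x\|^2\Big\}.$$

Fix $x$, let $y$ be the minimizer, and set $a:=\nabla F(y)=9L(x-y)$. Then $\|\nabla F(x)-a\|\le L\|x-y\|=\|a\|/9$. Define

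$$V_u^2:=\mathbf E\|\nabla F(y+uZ)-a\|^2,\qquad W^2:=\mathbf E\|g(x+sZ)-a\|^2.$$

**Proposition 2** *For every $u>0$,*

$$\mathbf EM(x+uZ)-M(x)\le\frac{\Lambda u^2}2-\frac{V_u^2}{20L}.\tag{4}$$

*The expected changes of $M$ in a guided step and in a blind step from $x$ add up to at most*

$$6\Lambda\alpha^2-\alpha\Big(\sqrt{2/\pi}\,\|a\|-\frac{2\omega}s-2W\Big).\tag{5}$$

*Proof* For any $w,d\in\mathbb R^n$, use $y+w+d$ as a trial point for $M(x+w)$. This gives

$$M(x+w)-M(x)\le F(y+w)-F(y)+(\nabla F(y+w)-a)^Td+5L\|d\|^2.$$

Minimizing over $d$, we obtain

$$M(x+w)-M(x)\le F(y+w)-F(y)-\frac{\|\nabla F(y+w)-a\|^2}{20L}.\tag{6}$$

Together with (1), this proves (4).

For the guided step, note that

$$F(y-\alpha SZ)=\tfrac12\big(F(y+\alpha Z)+F(y-\alpha Z)\big)-\alpha S\,Q_\alpha F(y).$$

By (6), (1) and (2), the expected change of $M$ is at most

$$\Lambda\alpha^2/2-\alpha\,\mathbf E[Sa^TZ]+\alpha V_\alpha.$$

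Put $Y:=Q_s\tilde f(x)$. Since $SY=|Y|$, we have $Sa^TZ\ge|a^TZ|-2|Y-a^TZ|$. Moreover $\mathbf E|a^TZ|=\sqrt{2/\pi}\|a\|$, and $\mathbf E|Y-a^TZ|\le\omega/s+W$ by (2) applied to $f$. Now add (4) with $u=\alpha$ and use

$$\alpha V_\alpha-V_\alpha^2/(20L)\le5L\alpha^2\le5\Lambda\alpha^2.$$

This proves (5). □

### 4.2 Bounds on $\|g\|$

**Theorem 1** *Assume (A1)–(A3) and $\operatorname{tr}H\le\Lambda$ a.e., where $\Lambda\ge L$. Given $\varepsilon>0$, run `CWALK` with*

$$s=\frac{20\omega}\varepsilon,\qquad\alpha=\frac\varepsilon{260\Lambda},\qquad K=\Big\lceil\frac{7800\Lambda\Delta'}{\varepsilon^2}\Big\rceil.$$

*It uses at most $2K$ evaluations, and $\mathbf E\|g(x_{\rm out})\|\le\varepsilon$ in each of these cases:*

*(i) $\|H\|_F\le\Phi$ a.e., $\varepsilon\ge20\sqrt{\omega\Phi}$, $p=0$ and $\Delta'=\Delta+200\Lambda\omega^2/\varepsilon^2$.*

*(ii) $\varepsilon\ge27(L\Lambda)^{1/4}\sqrt\omega$, $p=L/\Lambda$ and $\Delta'=\Delta$.*

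*Proof* Let $\delta_k$ be the conditional expectation of $M(x^{k+1})-M(x^k)$ given the past, and let $a_k$ be the vector $a$ at $x^k$. We use $\sqrt{2/\pi}-2/9\ge1/2$.

(i) Take $F(x):=\mathbf Ef(x+sZ)$, which inherits the constants $L$ and $\Lambda$. By (3), $W\le s\Phi+\|a_k\|/9$. Hence (5) gives

$$3\delta_k\le26\Lambda\alpha^2+\frac{2\alpha\omega}s+\alpha\rho-\frac\alpha2\|a_k\|\tag{7}$$

with $\rho:=2s\Phi\le\varepsilon/10$.

(ii) Take $F:=f$. Then $W\le V_s+\|a_k\|/9$. Add $p$ times (4), with $u=s$, to (5). Since

$$2\alpha V_s-\frac{pV_s^2}{20L}\le\frac{20L\alpha^2}p=20\Lambda\alpha^2,\qquad\frac{p\Lambda s^2}2=\frac{Ls^2}2,$$

inequality (7) holds with

$$\rho:=\frac{Ls^2}{2\alpha}=\frac{52000L\Lambda\omega^2}{\varepsilon^3}\le\frac\varepsilon{10}.$$

In both cases $\hat f\le M\le F$, and $F(x^0)-\hat f\le\Delta'$, using (1) in case (i). Summing (7) yields

$$\frac1{2K}\sum_{k<K}\mathbf E\|a_k\|\le\frac{3\Delta'}{\alpha K}+26\Lambda\alpha+\frac{2\omega}s+\rho\le\frac{4\varepsilon}{10}.$$

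In case (ii), $\|g(x^k)\|\le\frac{10}9\|a_k\|$. In case (i), the conditional mean of $\|g(x^k+sZ)\|$ is at most $\|a_k\|+W\le\frac{10}9\|a_k\|+\varepsilon/20$. Therefore $\mathbf E\|g(x_{\rm out})\|\le\frac89\varepsilon+\frac1{20}\varepsilon\le\varepsilon$. □

In case (N) we may take $\Lambda=\sum_i\lambda_i$ and $\Phi=\|\lambda\|_2$. Part (ii) puts no restriction on negative curvature beyond (A1). With $\Lambda=nL$ and $\varepsilon=27\sqrt{nL\omega}$, it needs $\mathcal O(1+\Delta/\omega)$ evaluations, the same order in $\omega$ as in [9].

By Markov's inequality, one of $\lceil\log_2\eta^{-1}\rceil$ independent outputs has $\|g\|\le2\varepsilon$ with probability at least $1-\eta$. This is the form of conclusion used in [9]. The proof only uses the bound $\omega$ on each single error, so Theorem 1 also covers random or history-dependent errors.

### 4.3 The Gibbs mean as a proximal point

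Assume (C) or (S). Write $m_\nu$ for the mean of a distribution $\nu$, and KL for relative entropy.

**Proposition 3** *Let $\pi=\pi_x$, and let $\nu$ have finite second moments. Then, for every $u\in\mathbb R^n$,*

$$P_x(m_\nu)+\frac\mu2\|u-m_\pi\|^2\le P_x(u)+\omega\big(D(\mu)+\mathrm{KL}(\nu\|\pi)\big).\tag{8}$$

*Proof* The function $h:=f-\frac\sigma2\|\cdot-x\|^2$ is convex, and $P_x=h+\frac\mu2\|\cdot-x\|^2$. Define

$$G(z):=-\omega\ln\mathbf E\exp\big(-h(z+\sqrt{\omega/\mu}\,Z)/\omega\big).$$

By Prékopa's theorem, $G$ is convex. Differentiating the Gaussian density gives $\nabla G(x)=\mu(x-m_\pi)$.

We first bound $G$ from above. The map $T(y):=y+\nabla h(y)/\mu$ is a bi-Lipschitz bijection of $\mathbb R^n$. Its Jacobian determinant is at most $e^{D(\mu)}$ a.e. With $b:=\nabla h(y)$, convexity gives

$$\begin{aligned}h(y)+\frac\mu2\|y-z\|^2-\frac\mu2\|T(y)-z\|^2&=h(y)+b^T(z-y)-\frac{\|b\|^2}{2\mu}\\&\le h(u)+b^T(z-u)-\frac{\|b\|^2}{2\mu}\\&\le h(u)+\frac\mu2\|z-u\|^2.\end{aligned}$$

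Insert this into the integral defining $G(z)$, and change variables from $y$ to $T(y)$. We obtain

$$G(z)\le h(u)+\frac\mu2\|z-u\|^2+\omega D(\mu)\qquad\text{for all }z,u.$$

Choose $z:=u+x-m_\pi$ and use $G(x)\le G(z)-\nabla G(x)^T(z-x)$. Then

$$\begin{aligned}G(x)&\le h(u)+\frac\mu2\|x-m_\pi\|^2-\mu(x-m_\pi)^T(u-m_\pi)+\omega D(\mu)\\&=P_x(u)-\frac\mu2\|u-m_\pi\|^2+\omega D(\mu).\end{aligned}\tag{9}$$

Next let $\Gamma:=\mathcal N(x,\frac\omega\mu I)$, so that $d\pi/d\Gamma=e^{(G(x)-h)/\omega}$. The variational formula for KL with linear test functions gives $\omega\,\mathrm{KL}(\nu\|\Gamma)\ge\frac\mu2\|m_\nu-x\|^2$. By Jensen's inequality,

$$G(x)+\omega\,\mathrm{KL}(\nu\|\pi)=\mathbf E_\nu h+\omega\,\mathrm{KL}(\nu\|\Gamma)\ge P_x(m_\nu).$$

Combining this with (9) proves (8). □

### 4.4 Accuracy of the sampling step

We use the following result of Andrieu et al. [1, Theorem 1]. Let $U\in C^2(\mathbb R^n)$ be $m$-strongly convex with an $m\kappa$-Lipschitz gradient. Then the Metropolis chain for the density proportional to $e^{-U}$, with increments $\mathcal N(0,(nm\kappa)^{-1}I)$, has spectral gap at least $c/(n\kappa)$, where $c>0$ is an absolute constant.

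**Proposition 4** *There is an absolute constant $C$ with the following property. Let*

$$J=\Big\lceil Cn\kappa\Big(1+n\ln\kappa+\frac{L^2R^2}{\mu\omega}\Big)\Big\rceil,\tag{10}$$

*let $\|x-x^0\|\le R$, and put $\pi=\pi_x$. Then the average $z$ computed by `GPROX` at the center $x$ satisfies*

$$\mathbf E\|z-m_\pi\|^2\le17\omega/\mu,\tag{11}$$

$$\mathbf Ef(z)-\hat f+\frac\mu2\|\hat x-m_\pi\|^2\le\frac{\mu-\sigma}2\|\hat x-x\|^2+\omega(D(\mu)+4).\tag{12}$$

*Proof* Mollify $P_x$ so that it changes by at most $\omega$. The cited bound applies to the corresponding density, which is within a factor $e^4$ of $\tilde\pi_x$.

A Metropolis chain with target $\varrho$ and symmetric proposal density $q$ has Dirichlet form

$$\frac12\iint(\zeta(y)-\zeta(y'))^2\min\{\varrho(y),\varrho(y')\}\,q(y,y')\,dy\,dy',$$

and $\operatorname{Var}_\varrho\zeta=\min_t\int(\zeta-t)^2\varrho$. Passing to $\tilde\pi_x$ changes each by a factor of at most $e^4$; this is the perturbation argument of Holley & Stroock [7]. Holding with probability $1/2$ makes the spectrum nonnegative. Thus our chain contracts mean-zero functions in $L^2(\tilde\pi_x)$ by a factor $1-c'/(n\kappa)$, with $c'>0$ absolute.

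Let $\nu_0$ be the initial density. The quadratic upper and lower bounds on $P_x$ at $x$ give

$$\frac{\nu_0(y)}{\pi(y)}\le\kappa^{n/2}\exp\Big(\frac{\|g(x)\|^2}{2\mu\omega}+\frac{g(x)^T(y-x)}\omega\Big).$$

Hence $\int\nu_0^2/\pi\le\kappa^{n/2}e^{\|g(x)\|^2/(\mu\omega)}$. Moreover $\|g(x)\|\le2LR$ and $e^{-2}\le\tilde\pi_x/\pi\le e^2$. For large enough $C$, the density $\nu$ after $J$ steps therefore satisfies $\int\nu^2/\tilde\pi_x\le2$. It follows that

$$\int\nu^2/\pi\le16,\qquad\mathrm{KL}(\nu\|\pi)\le\ln16<3.$$

By the Brascamp–Lieb inequality, $\pi$ has Poincaré constant at most $\omega/\mu$. Let $\xi:=w^T(y-m_\pi)$ for a unit vector $w$. Applying the Poincaré inequality to $\xi$ and $\xi^2$ gives $\mathbf E_\pi\xi^2\le\omega/\mu$ and $\mathbf E_\pi\xi^4\le5(\omega/\mu)^2$. By Cauchy–Schwarz,

$$\|m_\nu-m_\pi\|^2\le16\omega/\mu,\qquad\mathbf E_\nu\|y-m_\pi\|^2\le9n\omega/\mu.$$

Thus $z$ has mean $m_\nu$ and $\mathbf E\|z-m_\nu\|^2\le\omega/(\mu\kappa)$, which proves (11). Smoothness of $P_x$ gives $\mathbf Ef(z)\le\mathbf EP_x(z)\le P_x(m_\nu)+\omega/2$. Now (8) with $u=\hat x$ proves (12). □

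### 4.5 Bounds on $f-\hat f$

**Theorem 2** *Assume (A1)–(A3). Run `GPROX` with $J$ from (10), and let $\tau$ attain the minimum defining $E_R$ or $E_\sigma$, respectively.*

*(i) In case (C), the choice $\mu=\omega\tau^2/R^2$, $K=\lceil\tau\rceil$ gives $\mathbf Ef(x_{\rm out})-\hat f\le41E_R$.*

*(ii) In case (S), the choice $\mu=\sigma\tau$, $K=\lceil2\tau\ln(2+\mu R^2/\omega)\rceil$ gives $\mathbf Ef(x_{\rm out})-\hat f\le24E_\sigma$.*

*The number of evaluations is polynomial in $n$, $LR^2/\omega$ and, in case (S), $L/\sigma$.*

*Proof* Put $e_k:=\mathbf Ef(z^k)-\hat f$ and $d_k:=\frac\mu2\mathbf E\|x^k-\hat x\|^2$. The projection does not increase the distance to $\hat x$. Hence, for $0<\beta<1$,

$$(1-\beta)\|x^k-\hat x\|^2\le\|m_\pi-\hat x\|^2+\beta^{-1}\|z^k-m_\pi\|^2.$$

With (11) and (12), this gives

$$e_k+(1-\beta)d_k\le\Big(1-\frac\sigma\mu\Big)d_{k-1}+\delta,\qquad\delta:=\omega\Big(D(\mu)+4+\frac{17}{2\beta}\Big).\tag{13}$$

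By (A3), $\mathbf Ef(x_{\rm out})-\hat f\le\min_ke_k+2\omega$.

(i) Take $\beta=1/(2K)$. Multiply (13) by $(1-\beta)^{k-1}\ge1/2$ and sum over $k$. Since $d_0\le\omega\tau^2/2$ and $\tau\le K\le2\tau$,

$$\min_ke_k\le\delta+\omega\tau\le\omega(D(\mu)+39\tau).$$

(ii) Take $\beta=1/(2\tau)$, so that $1-\sigma/\mu\le(1-\beta)^2$. If $e_k>\delta+\omega$ for all $k\le K$, then (13) gives

$$(1-\beta)d_K<(1-\beta)^{K+1}d_0-\omega<0,$$

which is impossible. Hence $\min_ke_k\le\omega(D(\mu)+22\tau)$.

There are at most $K(\lceil9n\kappa\rceil(J+1)+1)$ evaluations. Put $A:=LR^2/\omega$ in case (C) and $A:=L/\sigma$ in case (S). Then $L/\mu\le A$, and comparison with $\tau=1$ shows $\tau\le1+nA$. So the count is polynomial. □

Among $\lceil\log_2\eta^{-1}\rceil$ independent outputs, select one with the smallest $\tilde f$. With probability at least $1-\eta$, its gap is at most $84E_R$ or $50E_\sigma$, respectively.

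## 5 Lower bounds on the limit accuracy

Fix a randomized algorithm that starts at $x^0=0$ and makes at most $N$ evaluations. Put $\ell:=\ln(8(N+1))$.

### 5.1 A hard family

We hide a linear branch behind a radial one, following the principle of [12, 14]. The construction below also controls each eigenvalue of the Hessian.

**Proposition 5** *Let $t\ge2$, $\gamma>0$ and $20\ell t\le k\le n$, and put $b:=50\ell\gamma t^2/k$. Let $\Theta(x)$ be one of $0$, $\frac\gamma2\|x\|^2$ and $\frac\gamma2\|x_{1:k}\|^2$. There is a convex function $h$ of $x_{1:k}$, with Lipschitz gradient, such that:*

*(a) The largest eigenvalue of $\nabla^2h$ is at most $17b+4\gamma$, and the others are at most $b$.*

*(b) The function $f:=h+\Theta$ has a minimizer of norm at most $2\sqrt{t\omega/\gamma}$.*

*(c) For some $\tilde f$ satisfying (A3), $f(x_{\rm out})-\hat f\ge t\omega/4$ with probability at least $3/4$.*

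*Proof* Put $\theta:=\sqrt{2\ell/k}$ and $q:=5\theta t$. Then $\theta^2\le1/20$, $\theta\le q$, $2\theta q\le1$ and $b=\gamma q^2$.

Define $\chi$ by $\chi''(u)=2(1-2|u|)_+$ and $\chi(u)=0$ for $u\le-1/2$. It satisfies $0\le\chi'\le1$, $\chi(u)\ge\max\{0,u\}$ and $\chi(0)=1/12$.

For a unit vector $v\in\mathbb R^k$, let $B_v$ be the convex hull of $\pm2v$ and the ball of radius $1/q$ around $0$. On $\mathbb R^k$, set

$$w(y):=\frac{q^2}2\operatorname{dist}(y,B_v)^2-1,\qquad\psi(y):=w(y)+v^Ty,\qquad\varphi:=w+\chi(-\psi).$$

Finally, put $h(x):=t\omega\,\varphi(y)$, where $y:=x_{1:k}\sqrt{\gamma/(t\omega)}$.

(a) The function $w$ is convex with a $q^2$-Lipschitz gradient, and a.e.

$$\nabla^2\varphi=(1-\chi'(-\psi))\nabla^2w+\chi''(-\psi)\nabla\psi\nabla\psi^T\succeq0.$$

Since $v^Ty\ge-2-1/q-\operatorname{dist}(y,B_v)$, we have $\inf\psi\ge-3-1/q-1/(2q^2)$. Wherever $\chi''(-\psi)\ne0$ we have $\psi\le1/2$, and so

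$$\|\nabla\psi\|^2\le2q^2(\psi-\inf\psi)\le7q^2+2q+1\le8q^2+2.$$

Thus $\nabla^2\varphi$ is the sum of a matrix of norm at most $q^2$ and a matrix of rank at most one and norm at most $16q^2+4$. Weyl's inequality and scaling prove (a).

(b) We have $\varphi(y)\ge\max\{-1,-v^Ty\}$, $\varphi(2v)=-1$ and $\varphi(v)=-11/12$. So $2v$ minimizes $\varphi$. The function $\varphi(y)+\frac12\|y\|^2$ equals $-5/12$ at $v$ and is at least $\frac12\|y-v\|^2-\frac12$. Its minimizer therefore has norm at most $2$. This proves (b).

(c) Call $y$ **typical** if $|v^Ty|\le\theta\|y\|$. For typical $y\ne0$, the inequality $2\theta\le1/q$ shows that $B_v$ lies in the half-space $\{u:u^Ty\le\|y\|/q\}$. Hence, at all typical points,

$$w(y)=w_0(y):=\tfrac12(q\|y\|-1)_+^2-1.$$

The function $\varphi_0:=w_0+\chi(-w_0)$ does not depend on $v$. If $y$ is typical and $q\|y\|\ge5$, then $w_0-\theta\|y\|\ge2$, so $\varphi=\varphi_0=w_0>0$. If $y$ is typical and $q\|y\|\le5$, then $|v^Ty|\le5\theta/q=1/t$. At every typical point we therefore have

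$$|\varphi-\varphi_0|\le\frac1t,\qquad\varphi\ge-\frac12,\qquad\varphi+\frac12\|y\|^2\ge-\frac{\theta^2}2\ge-\frac1{40}.$$

Comparing with the values in (b) gives $f-\hat f\ge t\omega/4$ at these points, for each choice of $\Theta$.

Define $\tilde f:=t\omega\varphi_0+\Theta$ at typical points, and $\tilde f:=f$ elsewhere. Then (A3) holds. Run the algorithm on the function $t\omega\varphi_0+\Theta$, and draw $v$ independently and uniformly from the sphere. By the spherical cap bound, each query, and the output, is atypical with probability at most $2e^{-k\theta^2/2}=1/(4(N+1))$. If all are typical, the run coincides with the run on $\tilde f$. Averaging over $v$ gives a fixed $v$ for which (c) holds. □

### 5.2 A two-point bound

Given $\gamma>0$, put $\delta:=\sqrt{\omega/\gamma}$. Let $h(u):=\gamma u^2/2$ for $|u|\le\delta$, and $h(u):=\gamma\delta|u|-\omega/2$ otherwise.

The functions $f_\pm(x):=h(x_1\mp\delta)$ differ by at most $2\omega$, so their average satisfies (A3) for both. For one of the two signs, the output has $\pm x_1\le0$ with probability at least $1/2$. On that event,

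$$\|g\|^2=\gamma\omega,\qquad f-\hat f\ge\omega/2.\tag{14}$$

If $\frac\gamma2\|x\|^2$ is added to both functions, their minimal value becomes $\omega/4$, and the gap on that event is at least $\omega/4$.

### 5.3 Optimality for every profile

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Fix a profile $\lambda$, a noise level $\omega>0$ and a randomized algorithm with at most $N$ evaluations. In each case below there are $f$ and $\tilde f$ satisfying (A1)–(A3) for which the stated bound holds with probability at least $1/2$.*

*(i) In case (N), even with $f$ convex,*

$$\|g(x_{\rm out})\|\ge\frac{c\sqrt{\omega\|\lambda\|_2}}{(\ell\ln(en))^{1/4}}.$$

*(ii) In case (C), for any $R>0$ with $E_R\le\lambda_1R^2$,*

$$f(x_{\rm out})-\hat f\ge\frac{cE_R}{\ell\,\ln(en)\,\ln(e+\lambda_1R^2/\omega)}.$$

*(iii) In case (S), for any $0<\sigma\le\lambda_1/8$,*

$$f(x_{\rm out})-\hat f\ge\frac{cE_\sigma}{\ell\,\ln(en)\,\ln(e+\lambda_1/\sigma)}.$$

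*Proof* (i) Choose $k$ maximizing $k\lambda_k^2$. Then $\|\lambda\|_2^2\le k\lambda_k^2\ln(en)$, so it suffices to show $\|g(x_{\rm out})\|^2\ge c\,\omega\lambda_k\sqrt{k/\ell}$.

If $k<200\ell$, this follows from (14) with $\gamma=\lambda_1$. Otherwise apply Proposition 5 with $t=\sqrt{k/(50\ell)}$, $\gamma=\lambda_k/22$ and $\Theta=\frac\gamma2\|x_{1:k}\|^2$. Here $b=\gamma$, so $H$ has rank at most $k$ and norm at most $\lambda_k$. Thus (N) holds. Strong convexity in $x_{1:k}$ gives $\|g\|^2\ge2\gamma(f-\hat f)\ge\gamma t\omega/2$, as required.

(ii), (iii) Let $E$ be $E_R$ or $E_\sigma$, and let $\Xi\ge1$ be the denominator of the corresponding bound. Put

$$t:=\frac E{1702\,\Xi\,\omega}.$$

It suffices to obtain a gap of at least $t\omega/8$. If $t<2$, use Subsection 5.2 with $\gamma=\omega/R^2$ in (ii), and with $\gamma=\sigma$ and the added quadratic in (iii). In both cases $\gamma\le\lambda_1$; for (ii) this follows from $\omega\le E_R\le\lambda_1R^2$.

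Now let $t\ge2$. Put $\gamma:=4t\omega/R^2$ and $\Theta:=0$ in (ii). Put $\gamma:=\sigma$ and $\Theta:=\frac\sigma2\|x\|^2$ in (iii). The hypotheses give $8\gamma\le\lambda_1$. Taking $\tau=2t$ in the definition of $E_R$, or $\tau=t$ in that of $E_\sigma$, we find

$$D(\gamma t)\ge E/\omega-2t\ge1700\,\Xi\,t.$$

On the other hand, $\ln(1+u)\le\min\{1,u\}\ln(e+u)$ implies

$$D(\gamma t)\le\ln\Big(e+\frac{\lambda_1}{\gamma t}\Big)\ln(en)\,\max_k\,k\min\Big\{1,\frac{\lambda_k}{\gamma t}\Big\}.$$

Since $\gamma t\ge\omega/R^2$ in (ii) and $\gamma t\ge\sigma$ in (iii), some $k$ satisfies

$$k\min\{1,\lambda_k/(\gamma t)\}\ge1700\,\ell t.$$

For this $k$ we have $k\ge20\ell t$, $b\le\lambda_k/34$ and $17b+4\gamma\le\lambda_1$. Hence the function from Proposition 5 satisfies (C) or (S), respectively, and the gap is at least $t\omega/4$. In (ii) it has a minimizer of norm at most $2\sqrt{t\omega/\gamma}=R$. □

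For $L\le\Lambda\le nL$, apply part (i) to the profile with $\lfloor\Lambda/L\rfloor$ entries equal to $L$ and all others zero. This shows that the accuracy in Theorem 1(ii) is also optimal up to logarithmic factors.

## 6 Conclusion

With polynomially many noisy evaluations, the attainable gradient norm is governed by the Euclidean norm of the Hessian profile. The attainable function gap in the convex cases is governed by the log-determinant $D$. This sharpens all three conclusions of [9, Theorem 4], and the new accuracies are optimal up to logarithms under the conditions of Theorem 3.

We do not claim that the evaluation counts are optimal. In particular, `GPROX` needs a fixed noisy function, and its cost grows polynomially with $n$ even when its accuracy is independent of $n$. We leave open whether these two restrictions can be removed.
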